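\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\eps}{\varepsilon}

\title{The attainable accuracy of the Anderson acceleration with infinite history on nonlinear problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On linear problems, the Anderson acceleration with infinite history reproduces GMRES for every nonzero mixing parameter $\beta$, unless GMRES stagnates. We determine how long this lasts on nonlinear problems in Hilbert space. We assume that $\beta$ is constant, that the Jacobian at the solution is definite, and that its filled essential spectrum $\Sigma$ has a continuous Green function $G$. Started at distance $\eps$ from the solution in a generic direction, the unmodified method proceeds at the rate of GMRES down to the accuracy $\eps^q$, for every
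\[
q<1+G(0)/G(-1/\beta).
\]
In particular, every order is attained if $-1/\beta\in\Sigma$. If $-1/\beta$ lies outside $\Sigma$ and is not an eigenvalue, the bound is sharp: for every larger $q$ there is a $C^2$ problem on which, from open sets of starting points arbitrarily near the solution, the method never reaches the accuracy $\eps^q$ and converges to a wrong solution. For a class of integral equations of the second kind, the sharp order is infinite if $\beta=1$ and equals two for all other $\beta$ outside a countable set.
\end{abstract}

\section{Introduction}
Anderson \cite{An} introduced his method in order to solve nonlinear integral equations. The usual explanation of its speed, however, is a theorem about linear equations. Walker and Ni \cite{WN} proved that with infinite history the method is essentially GMRES. Potra and Engler \cite{PE} showed that the same holds for all nonzero mixing parameters, that optimizing them gains essentially nothing, and that a wrong limit occurs exactly when GMRES stagnates. They pointed out the contrast with nonlinear problems, where the mixing parameter is observed to matter a great deal \cite{ML}. This leaves two questions. How much of the linear theorem survives on a nonlinear problem, and how does the answer depend on the mixing parameter?

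The local theory of nonlinear problems does not answer them. Beyond depth one, it relies on bounded weights \cite{TK,EPRX}, or on a quantitative independence of the stored residuals that is assumed or enforced by discarding some of them \cite{RS,PR,CDLS}. The closest results are those of Rohwedder and Schneider \cite{RS}, who compare the method with GMRES, and of Wei, Bao, Liu and Yang \cite{WBLY}. The latter prove that, within one cycle of a safeguarded restarted method started at distance $\eps$ from the solution, the residuals obey the GMRES bound up to an error $O(\eps^2)$. Examples of cycling and divergence with finite history are given in \cite{MJ,QLD}.

In the present paper we answer both questions for the method with infinite history, a constant mixing parameter $\beta$, and no safeguards. We assume that the Jacobian $A$ at the solution is definite. It need not be normal, and the underlying fixed point iteration need not converge. Let $\Sigma$ be the essential spectrum of $A$ with its holes filled in, and suppose that its Green function $G$ is continuous. Our main result shows that, for a generic starting direction, the method is exactly GMRES for an operator close to $A$ during about $\log(1/\eps)/G(-1/\beta)$ steps. In this time it gains the order of accuracy
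\begin{equation}\label{order}
q(\beta)=1+\frac{G(0)}{G(-1/\beta)}\in(1,\infty].
\end{equation}
If $-1/\beta$ is neither in $\Sigma$ nor an eigenvalue, both statements are sharp. The equivalence is lost after this number of steps for a generic second derivative, and on suitable $C^2$ problems the method then stops at a wrong solution. For a self-adjoint $A$ with spectrum $[-L,-\mu]$, the order is infinite precisely when $1/L\le\beta\le1/\mu$, and cautious damping can bring it close to one. The same proof covers self-adjoint compact perturbations of $-I$ whose eigenvalues follow a power law. We also prove convergence for all time, at the GMRES rate, when $I+\beta A$ is bounded below and the direction of the initial residual is outside its range.

\section{GMRES and Anderson mixing}
Let $H$ be a real separable Hilbert space. We consider an equation $f(x)=0$ in $H$, place its solution at $x^*=0$, and assume that
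\begin{equation}\label{N}
\|f(x)-Ax\|\le K\|x\|^2\qquad\mbox{for }\|x\|\le1 .
\end{equation}
Throughout the paper, $A$ is a bounded operator that is \emph{definite}:
\begin{equation}\label{def}
|\langle Av,v\rangle|\ge\mu\|v\|^2\qquad\mbox{for all }v\in H,\mbox{ with }\mu>0 .
\end{equation}
This holds if $f$ is strongly monotone, or if $x+\beta f(x)$ is a contraction. Spectra refer to the complexification of $H$. We fix $\beta\ne0$ and write
\[
M=I+\beta A,\qquad \zeta=-1/\beta .
\]

\medskip
\noindent{\it Anderson mixing with infinite history.} Given $x_0$, for $n=0,1,\ldots$ set $f_n=f(x_n)$, choose weights $\alpha_{0,n},\ldots,\alpha_{n,n}$ with sum one that minimize $\|\sum_i\alpha_{i,n}f_i\|$, and set
\begin{equation}\label{AA}
s_n=\sum_{i=0}^n\alpha_{i,n}f_i,\qquad x_{n+1}=\sum_{i=0}^n\alpha_{i,n}x_i+\beta s_n .
\end{equation}

\medskip
If the minimizer is not unique, any choice is allowed. With $d_i=f_i-Ax_i$ we have
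\begin{equation}\label{basic}
Ax_{n+1}=Ms_n-\sum_{i=0}^n\alpha_{i,n}d_i .
\end{equation}

For an operator $B$ and a vector $y$, let $\cK_n(B,y)={\rm span}\{y,By,\ldots,B^{n-1}y\}$. The GMRES residual $r_n=r_n(B,y)$ is the shortest vector $p(B)y$ with $p$ real, $\deg p\le n$ and $p(0)=1$. We collect the linear facts that we need. Part a) is classical, part b) is a form of the good conditioning of the residual basis studied in \cite{JRG}, and part c) is the equivalence theorem of \cite{WN,PE}.

\begin{proposition}\label{p:lin}
Let $\|B-A\|\le\mu/2$ and $\theta=(1-\mu^2/(16\|A\|^2))^{1/2}$.
\begin{enumerate}
\item[a)] $\|r_{j+1}\|\le\theta\|r_j\|$ for all $j$.
\item[b)] If $r_j\neq0$, the functional
\begin{equation}\label{ell}
\ell_j(v)=\frac{\langle v,r_j-r_{j+1}\rangle}{\|r_j-r_{j+1}\|^2}-\frac{\langle v,r_{j-1}-r_{j}\rangle}{\|r_{j-1}-r_{j}\|^2},
\end{equation}
with the second term omitted for $j=0$, satisfies $\ell_j(r_k)=\delta_{jk}$ for all $k$, and $\|\ell_j\|\,\|r_j\|\le8\|A\|/\mu$.
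\item[c)] Suppose that $f_{j+1}=(I+\beta B)s_j$ for $j<n$ and that $\dim\cK_{n+1}(B,f_0)=n+1$. Then $s_j=r_j(B,f_0)$ for $j\le n$, and both $f_0,\ldots,f_n$ and $s_0,\ldots,s_n$ are bases of $\cK_{n+1}(B,f_0)$.
\end{enumerate}
\end{proposition}
\begin{proof}
We have $|\langle Bv,v\rangle|\ge\frac\mu2\|v\|^2$ and $\|B\|\le2\|A\|$. Part a) therefore follows from $\|r_{j+1}\|\le\min_c\|r_j+cBr_j\|$.

Minimality gives $\langle r_j,r_k\rangle=\|r_k\|^2$ for $j\le k$. Hence the first quotient in (\ref{ell}), evaluated at $v=r_k$, is $1$ for $k\le j$ and $0$ for $k>j$. Also $\|r_j-r_{j+1}\|^2\ge(1-\theta^2)\|r_j\|^2$. This proves b).

By a), the polynomial of $r_j$ has degree exactly $j$ for $j\le n$. Let $j<n$ and assume that $s_i=r_i$ for $i\le j$. Then $f_0,\ldots,f_{j+1}$ correspond to polynomials of degrees $0,\ldots,j+1$ with value $1$ at the origin. Their affine hull consists of all such polynomials of degree at most $j+1$, so $s_{j+1}=r_{j+1}$. Part c) follows by induction.
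\end{proof}

\section{Backward error and false termination}
The two results of this section hold in any dimension.

\begin{definition}
The \emph{backward error} of the first $n$ steps of (\ref{AA}) is
\[
\eta_n=\inf\{\|B-A\|\;:\;f_j-f_0=B(x_j-x_0)\mbox{ for }j\le n\}.
\]
For a unit vector $y$, we denote by $\kappa_n(B,y)$ the least $\kappa\in[1,\infty]$ such that
\begin{equation}\label{kappa}
|c|+\|w\|\le\kappa\,\|cy+(I+\beta B)w\|\qquad\mbox{for all }c\in\R,\ w\in\cK_n(B,y).
\end{equation}
\end{definition}

Thus $\eta_n$ is small when the method has seen nothing but values of an affine map with linear part close to $A$. If $\kappa_n(B,y)<\infty$, then $\dim\cK_{n+1}=\dim\cK_n+1$, and hence $\dim\cK_{n+1}=n+1$. Taking $c=1$ shows that $\kappa_n$ becomes large when GMRES converges for the \emph{shifted} system $(I+\beta B)w=y$. The unshifted version of this mechanism is known to make simpler GMRES unstable \cite{LRS}. In the next proof we move the errors into the operator, as is done for inexact Krylov methods \cite{SS}.

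\begin{proposition}\label{p:back}
There is a constant $C_0$, depending only on $\mu$, $\|A\|$, $\beta$ and $K$, with the following property. Let $f_0\ne0$ and $0<\tau\le\mu/2$. Suppose that $\kappa_n(B,f_0/\|f_0\|)\le\kappa$ whenever $\|B-A\|\le\tau$, and that $C_0\kappa\|x_0\|\le\tau$. Then $f_0,\ldots,f_n$ are linearly independent, and there is an operator $B$ with $\|B-A\|\le C_0\kappa\|x_0\|$ such that, for $j\le n$,
\begin{eqnarray}
&&s_j=r_j(B,f_0),\qquad f_{j+1}=(I+\beta B)s_j,\qquad\|x_{j+1}\|\le C_1\|s_j\|,\label{back1}\\
&&f_{j+1}-f_0=B(x_{j+1}-x_0).\label{back2}
\end{eqnarray}
Here $C_1=(1+\|M\|)/\mu$.
\end{proposition}
\begin{proof}
The letter $C$ denotes constants that depend only on $\mu$, $\|A\|$, $\beta$ and $K$. If $C_0$ is large, then $x_0$ is small, so that $\frac\mu2\|x_0\|\le\|f_0\|\le C\|x_0\|$ and $C_1\|f_0\|\le1$.

We show by induction on $k\le n+1$ that there is a $B_k$ with $\|B_k-A\|\le C_0\kappa\|x_0\|$ such that $f_{j+1}=(I+\beta B_k)s_j$ and $\|x_{j+1}\|\le C_1\|s_j\|$ for $j<k$. We take $B_0=A$. Assume the claim for some $k\le n$. By Proposition~\ref{p:lin}, the vectors $s_0,\ldots,s_k$ are GMRES residuals for $B_k$, and both they and $f_0,\ldots,f_k$ are bases of $V=\cK_{k+1}(B_k,f_0)$. By (\ref{N}),
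\begin{equation}\label{dj}
\|d_0\|\le C\|x_0\|\,\|f_0\|,\qquad\|d_{j+1}\|\le C\theta^j\|x_0\|\,\|s_j\|\quad(j<k).
\end{equation}
Define linear maps $D$ and $D'$ on $V$ by $Df_j=d_j$ and $D's_j=d_{j+1}$ for $j\le k$. A vector $v=\sum_{i\le k}c_if_i$ can be written as
\[
v=c_0f_0+(I+\beta B_k)w,\qquad w=\sum_{j<k}c_{j+1}s_j\in\cK_k(B_k,f_0).
\]
From (\ref{kappa}) and Proposition~\ref{p:lin} b) we get $|c_0|\,\|f_0\|\le\kappa\|v\|$ and $|c_{j+1}|\,\|s_j\|\le C\kappa\|v\|$. Summing the geometric series in (\ref{dj}) gives $\|D\|\le C\kappa\|x_0\|$, which is at most $1$ if $C_0$ is large.

Equation (\ref{basic}) says that $Ax_{j+1}=(M-D)s_j$ for $j\le k$. Hence $\|x_{k+1}\|\le C_1\|s_k\|$, and (\ref{dj}) holds for $j=k$ as well. Proposition~\ref{p:lin} b) now gives $\|D'\|\le C\|x_0\|$. Let $B_{k+1}-A$ be equal to $(D'-D)/\beta$ on $V$ and to zero on $V^\perp$. Then
\[
f_{j+1}=Ax_{j+1}+d_{j+1}=(I+\beta B_{k+1})s_j\qquad(j\le k),
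\]
and $\|B_{k+1}-A\|\le C\kappa\|x_0\|$. Since $C$ depends neither on $k$ nor on $C_0$, the induction closes for large $C_0$.

Take $B=B_{n+1}$. Proposition~\ref{p:lin} c) gives the independence and (\ref{back1}). Finally, (\ref{AA}) and (\ref{back1}) give $f_{j+1}-Bx_{j+1}=\sum_i\alpha_{i,j}(f_i-Bx_i)$, and (\ref{back2}) follows by induction.
\end{proof}

The proof uses (\ref{N}) only at the iterates. It therefore applies to any data $f_j=Ax_j+d_j$ with $\|d_j\|\le K\|x_j\|^2$. We show next that, once the shifted system can be solved accurately, one small error in the data can be fatal.

\begin{proposition}\label{p:false}
Let $\pi$ be a real polynomial of degree $n\ge1$ with $\pi(\zeta)=1$ and $\pi(0)\ne0$, and let $\dim\cK_{n+2}(A,h)=n+2$. Run (\ref{AA}) with the data
\begin{equation}\label{model}
Ax_0=(I+\beta A\pi(A))h,\qquad f_0=(I-\pi(A))h,\qquad f_j=Ax_j\quad(j\ge1),
\end{equation}
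in which the only error is $d_0=-M\pi(A)h$. Then $x_j=x_{n+1}\neq0$ for all $j\ge n+1$. Moreover, for $j\ge1$ we have $f_j=p_j(A)h$, with $p_j(0)=1$ and $\deg p_j\le\min\{j,n+1\}$.
\end{proposition}
\begin{proof}
We identify $p(A)h$ with $p$ when $\deg p\le n+1$. We have $f_1=Ax_0+\beta Af_0=Mh$, so $p_1(z)=1+\beta z$. Applying $A$ to (\ref{AA}) gives
\[
f_{j+1}=\alpha_{0,j}f_1+M\sum_{i=1}^j\alpha_{i,j}f_i .
\]
Suppose that $\deg p_i=i$, $p_i(0)=1$ and $p_i(\zeta)=0$ for $1\le i\le j$.

If $j<n$, then $f_0,\ldots,f_j$ have distinct degrees, so the weights are unique. If $\alpha_{j,j}\ne0$, then $p_{j+1}$ has the same three properties. If $\alpha_{j,j}=0$, the weights are those of the previous step, and $x_{j+1}=x_j$. In that case only copies of $x_j$ are added to the history, and the sequence is constant from then on.

If $j=n$, then $p_1,\ldots,p_n$ form a basis of the polynomials of degree at most $n$ that vanish at $\zeta$. Hence $1-\pi=\sum_{i=1}^nc_ip_i$, and up to a factor this is the only linear relation among $f_0,\ldots,f_n$. Evaluation at the origin gives $1-\sum c_i=\pi(0)\ne0$. Therefore $s_n=0$, the weights are unique, and $\alpha_{0,n}=1/\pi(0)$. By (\ref{basic}),
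\begin{equation}\label{last}
f_{n+1}=M\pi(A)h/\pi(0).
\end{equation}
This vector has degree $n+1$, so it is not in the span of $f_0,\ldots,f_n$. At all later steps the minimum is zero, so every minimizer gives total weight zero to the copies of $x_{n+1}$. It thus produces $x_{n+1}$ again.
\end{proof}

\section{Convergence analysis in the nonlinear case}
From now on, except in Corollary~\ref{c:matrix}, the space $H$ is infinite dimensional. This models the usual situation in which the number of steps is far smaller than the number of unknowns.

Let $\Sigma$ be the union of the essential spectrum of $A$ and the bounded components of its complement. Outside $\Sigma$, the spectrum $\sigma(A)$ consists of isolated eigenvalues of finite algebraic multiplicity. By (\ref{def}), $\Sigma\cup\sigma(A)$ lies in a closed half-plane that does not contain $0$. We write $\|p\|_X=\max_X|p|$.

\begin{definition}\label{d:class}
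The operator $A$ is of \emph{class I} if $\C\setminus\Sigma$ has a Green function $G$ with pole at infinity that extends continuously by zero to $\Sigma$. In this case we set $\omega_n=n$. A vector $u$ is \emph{regular} if for every $\delta>0$ there is a $C$ such that
\begin{equation}\label{BM}
\|p\|_\Sigma\le Ce^{\delta\deg p}\|p(A)u\|\qquad\mbox{for all polynomials }p .
\end{equation}

The operator $A$ is of \emph{class II} if it has an orthonormal basis of eigenvectors $v_k$ with eigenvalues $z_k=-1+\lambda_k$, where $\lambda_k$ tends monotonically to $0$ and $|\lambda_k-\lambda_{k+1}|\asymp k^{-a-1}$ for some $a>0$. In this case $\Sigma=\{-1\}$, and we set $\omega_n=n\log n$, $G(-1)=0$, and $G(z)=a$ for $z\ne-1$. A vector $u$ is \emph{regular} if $|\langle u,v_k\rangle|\ge e^{-Ck}$ for some $C$ and all $k\ge1$.

In both cases we put $\gamma=G(\zeta)$.
\end{definition}

Class I contains every $A$ for which $\Sigma$ is a finite union of connected compact sets, none of them a single point. Class II arises from integral equations. For example, let $R$ be the Green operator of $-d^2/dt^2$ on $H=H^1_0(0,1)$, and let $f(x)=R\,g(x)-x$, where $g$ is a smooth scalar function with $g'<0$. By the Sturm--Liouville eigenvalue asymptotics, the Jacobian at a solution is of class II with $a=2$.

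If $A$ is self-adjoint and $\Sigma$ is an interval, then every $u$ whose spectral measure has positive density almost everywhere on $\Sigma$ is regular. This is the Erd\H{o}s--Tur\'an criterion \cite[Chapters 3 and 4]{ST}. Regularity is generic in general. The following statement is a probabilistic variant of a density theorem of M\"uller \cite{Mu}.

\begin{proposition}\label{p:gen}
If $A$ is of class I or II, there is a Gaussian random vector $\xi$ with full support in $H$ such that, for every $u_0\in H$, the vector $u_0+\xi$ is almost surely regular.
\end{proposition}
\begin{proof}
Below, $g_k$ and $g_{n,k}$ are independent standard normal variables. For class II, take $\xi=\sum k^{-1}g_kv_k$. By the Borel--Cantelli lemma, almost surely the coefficients of $u_0+\xi$ are nonzero and eventually exceed $k^{-3}$ in modulus.

For class I, let $z_{n,0},\ldots,z_{n,n}\in\partial\Sigma$ maximize the modulus of the Vandermonde determinant. Their Lagrange polynomials are bounded by $1$ on $\Sigma$, so $\|p\|_\Sigma\le(n+1)\max_k|p(z_{n,k})|$ for $\deg p\le n$. Since $\partial\Sigma\subset\partial\sigma(A)$, the operator $(A-z_{n,k})^*$ is not bounded below. The polynomials of degree at most $n$ form a finite dimensional space, so there is a complex unit vector $y_{n,k}$ such that all of them satisfy
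\[
\|(p(A)-p(z_{n,k}))^*y_{n,k}\|\le2^{-n}\|p\|_\Sigma .
\]
Let $h_{n,k}$ be the longer of the real and imaginary parts of $y_{n,k}$. Let $\xi$ be the sum of $\sum_{n\ge1}\sum_{k\le n}n^{-3}g_{n,k}h_{n,k}$ and an independent Gaussian vector with full support, and put $u=u_0+\xi$. The standard deviation of $\langle u,h_{n,k}\rangle$ is at least $n^{-3}/2$. By the Borel--Cantelli lemma, almost surely $|\langle u,y_{n,k}\rangle|\ge|\langle u,h_{n,k}\rangle|\ge n^{-6}$ for all large $n$ and all $k\le n$. Testing $p(A)u$ against the $y_{n,k}$ gives
\[
\|p(A)u\|\ge\big(n^{-6}(n+1)^{-1}-2^{-n}\|u\|\big)\|p\|_\Sigma ,
\]
which implies (\ref{BM}).
\end{proof}

The operator $B$ in Proposition~\ref{p:back} depends on the iteration itself. We therefore need linear estimates that hold for all small perturbations of $A$ at once.

\begin{proposition}\label{p:est}
Let $A$ be of class I or II, let $u$ be a regular unit vector, and let $\delta>0$. For all large $n$, all $B$ with $\|B-A\|\le e^{-\delta\omega_n}$, and all unit vectors $y$ with $\|y-u\|\le e^{-\delta\omega_n}$, the following hold.
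\begin{enumerate}
\item[a)] $\kappa_n(B,y)\le e^{(\gamma+\delta)\omega_n}$.
\item[b)] $\|r_n(B,y)\|\ge e^{-(G(0)+\delta)\omega_n}$.
\item[c)] There is a real monic polynomial $T$ of degree $n$, independent of $u$ and $y$, such that
\begin{eqnarray}
&&\|T(B)\|\le e^{\delta\omega_n}\|p(B)y\|\quad\mbox{for all monic $p$ of degree $n$},\label{T1}\\
&&\|T(B)\|/|T(z)|\le e^{-(G(z)-\delta)\omega_n}.\label{T2}
\end{eqnarray}
Here (\ref{T2}) holds for $z=0$, and also for $z=\zeta$ if $\zeta\notin\Sigma\cup\sigma(A)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\deg p\le n$ and write $p(z)=p(\zeta)+(1+\beta z)w(z)$. For a) we have to bound $|p(\zeta)|+\|w(B)y\|$ in terms of $\|p(B)y\|$. The function $(z-B)^{-1}(p(B)-p(z))$ is a polynomial in $z$. Hence, for any contour $\Gamma'$ in the resolvent set of $B$ that winds once around $\zeta$, Cauchy's formula gives
\begin{equation}\label{cauchy}
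w(B)y=\frac{\zeta}{2\pi{\rm i}}\oint_{\Gamma'}(z-B)^{-1}\,\frac{p(B)y-p(z)y}{z-\zeta}\,dz .
\end{equation}
The constants $c,C>0$ below do not depend on $n$, $p$, $B$ or $y$.

\smallskip
{\it Class I.} We use the following facts \cite[Section 5.5]{Ra}, in which $\rho>0$ is the capacity of $\Sigma$. First,
\begin{equation}\label{BW}
|p(z)|\le e^{nG(z)}\|p\|_\Sigma\qquad(z\in\C).
\end{equation}
Second, $\|p\|_\Sigma\ge\rho^n$ if $p$ is monic of degree $n$. Third, the monic Fekete polynomials $\Phi_m$ satisfy $\|\Phi_m\|_\Sigma^{1/m}\to\rho$, and $|\Phi_m(z)|^{1/m}\to\rho e^{G(z)}$ for $z\notin\Sigma$.

All but countably many positive levels of $G$ are smooth contours that avoid $\sigma(A)$. Fix such a contour $\Gamma=\{G=\delta'\}$ with $\delta'<\delta/4$. For $B$ near $A$ the resolvent is uniformly bounded on $\Gamma$. Let $P_B$ be the Riesz projection for the part of $\sigma(B)$ inside $\Gamma$. Integrating over $\Gamma$ and using (\ref{BW}), we get
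\begin{equation}\label{riesz}
\begin{array}{rcl}
\|p(B)P_B\|&\le&Ce^{\delta'n}\|p\|_\Sigma,\\[2pt]
\|p(B)P_B-p(A)P_A\|&\le&Ce^{\delta'n}\|B-A\|\,\|p\|_\Sigma .
\end{array}
\end{equation}
The rank of $I-P_B$ is finite and independent of $B$. Let $\chi_B$ be the characteristic polynomial of $B$ on the range of $I-P_B$. It is real, and $\chi_B(B)(I-P_B)=0$. Since $\chi_A$ has no zeros on $\Sigma$, inequality (\ref{BM}) applied to $\chi_Ap$ gives $\|p\|_\Sigma\le Ce^{\delta'n}\|p(A)P_Au\|$. By (\ref{riesz}), the vectors $p(B)P_By$ and $p(A)P_Au$ differ by at most $Ce^{(\delta'-\delta)n}\|p\|_\Sigma$. For large $n$ it follows that
\begin{equation}\label{robust}
\|p\|_\Sigma\le Ce^{\delta'n}\|p(B)P_By\|\le Ce^{\delta'n}\|p(B)y\| .
\end{equation}
Together with (\ref{BW}) at $z=0$, this proves b). For a), take for $\Gamma'$ a smooth level curve of $G$ that avoids $\sigma(A)$, with level in $(\gamma,\gamma+\delta')$. On $\Gamma'$ and at $\zeta$ we have $|p|\le Ce^{(\gamma+2\delta')n}\|p(B)y\|$, and a) follows from (\ref{cauchy}).

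For c), put
\[
T(z)=\chi_B(z)\,\Phi_m(z)\,\overline{\Phi_m(\bar z)}\,(z-2\zeta)^i,
\]
where $m$ and $i\in\{0,1\}$ are chosen so that the degree is $n$. The set $\Sigma$ is symmetric about the real axis, and $T(B)=T(B)P_B$. So (\ref{riesz}) gives $\|T(B)\|\le Ce^{2\delta'n}\rho^n$, and (\ref{T1}) follows from (\ref{robust}). The points $z$ in (\ref{T2}) stay away from $\sigma(B)$, so $|T(z)|\ge ce^{(G(z)-\delta')n}\rho^n$. This proves (\ref{T2}).

\smallskip
{\it Class II.} Now $e^{-\delta\omega_n}$ decays faster than any exponential, and factors $e^{Cn}$ are negligible. For $k\le2n+1$, the eigenvalue $z_k$ has distance at least $cn^{-a-1}$ from the rest of $\sigma(A)$. Since $A$ is self-adjoint, $B$ has a simple real eigenvalue $z_k'$ within $\|B-A\|$ of $z_k$, and its Riesz projection differs from the orthogonal projection on $v_k$ by at most $Cn^{a+1}\|B-A\|$. Applying this projection to $p(B)y$ and using the regularity of $u$, we find $|p(z'_k)|\le e^{Cn}\|p(B)y\|$.

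Let $\Delta$ be the closed disk about $-1$ with radius $(|\lambda_n|+|\lambda_{n+1}|)/2\asymp n^{-a}$. The nodes $z'_n,\ldots,z'_{2n}$ lie within $Cn^{-a}$ of $-1$, and $|z_k'-z_l'|\ge c|k-l|n^{-a-1}$. The $i$th Lagrange polynomial for these nodes is thus bounded on $\Delta$ by $(Cn)^n/(i!\,(n-i)!)\le e^{Cn}$. Therefore
\begin{equation}\label{robust2}
\|p\|_\Delta\le e^{Cn}\|p(B)y\| .
\end{equation}
On any fixed bounded set we have $|p|\le(Cn^a)^n\|p\|_\Delta$. This proves b). It also proves a) for $\zeta\ne-1$, if $\Gamma'$ is a large fixed circle. For $\zeta=-1$ we take $\Gamma'=\partial\Delta$, on which $\|(z-B)^{-1}\|\le Cn^{a+1}$, and obtain $\kappa_n\le e^{Cn}$.

For c), put $T(z)=\prod_{k\le n}(z-z_k')$. The spectrum of $B$ outside $\Delta$ consists of the simple eigenvalues $z_1',\ldots,z_n'$, so $T(B)$ is given by the Cauchy integral over $\partial\Delta$. Hence
\[
\|T(B)\|\le Cn^{a+1}\prod_{k\le n}3|\lambda_k|\le e^{Cn}n^{-an}.
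\]
A monic $p$ of degree $n$ has $\|p\|_\Delta\ge(cn^{-a})^n$, so (\ref{robust2}) gives (\ref{T1}). At a fixed $z\notin\sigma(A)$ we have $|T(z)|\ge e^{-Cn}$, which gives (\ref{T2}).
\end{proof}

Note that the proof of (\ref{T2}) does not involve $u$. For class I it only requires that $\|B-A\|$ be smaller than a constant that is independent of $n$.

\medskip
We can now prove the main result. For $t>0$, let $n(t,\eps)$ be the least $n$ with $\omega_n\ge t\log(1/\eps)$. By Proposition~\ref{p:est}, this number of GMRES steps for $A$ reduces the residual $\eps u$ to the size $\eps^{1+G(0)t+o(1)}$.

\begin{theorem}\label{t:main}
Let $A$ be definite and of class I or II, and let $u$ be a regular unit vector. Consider the Anderson acceleration (\ref{AA}) with a constant mixing parameter $\beta\ne0$, put $\gamma=G(-1/\beta)$, and let the starting point satisfy
\begin{equation}\label{start}
\|Ax_0-\eps u\|<\eps^2 .
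\end{equation}

(i) Let $t>0$, $\gamma t<1$ and $n=n(t,\eps)$. For every $f$ satisfying (\ref{N}) and all small $\eps$, the weights are unique up to step $n$, and as $\eps\to0$,
\begin{equation}\label{main}
\eta_n\le\eps^{1-\gamma t+o(1)},\qquad\|x_n\|=\eps^{1+G(0)t+o(1)} .
\end{equation}
The estimates are uniform in $x_0$ and, for fixed $K$, in $f$. In particular, if $q<q(\beta)$, where $q(\beta)$ is given by (\ref{order}), then some iterate satisfies $\|x_j\|\le\eps^q$ when $\eps$ is small.

\smallskip
\noindent Assume in addition that $-1/\beta\notin\Sigma\cup\sigma(A)$.

\smallskip
(ii) There is a proper closed subspace $\mathcal Z$ of the space of continuous quadratic maps $H\to H$, depending only on $A$, $u$ and $\beta$, with the following property. If in (i) we have $f(x)=Ax+Q(x)+o(\|x\|^2)$ with $Q\notin\mathcal Z$, then $\eta_n=\eps^{1-\gamma t+o(1)}$.

\smallskip
(iii) For every $q>q(\beta)$ there are a sequence $\eps_k\to0$ and a $C^2$ map $f:H\to H$, with $f(0)=0$, $f'(0)=A$ and $\sup_x\|f'(x)-A\|$ as small as we please, such that the following holds. For all large $k$ and every $x_0$ satisfying (\ref{start}) with $\eps=\eps_k$, the sequence $(x_j)$ is eventually constant, its limit is not a zero of $f$, and
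\[
\|x_j\|\ge\eps_k^{\,q}\qquad\mbox{for all }j .
\]
If $\|I+\beta A\|<1$, then one map $f$ and one sequence $\eps_k$ serve for all regular unit vectors $u$, and $x+\beta f(x)$ can be taken to be a contraction of $H$.
\end{theorem}
\begin{proof}
(i) We have $f_0=\eps u+O(\eps^2)$ and $e^{-\omega_n}=\eps^{t+o(1)}$. Take any $\delta>0$ with $(\gamma+2\delta)t<1$. By Proposition~\ref{p:est} a), the hypotheses of Proposition~\ref{p:back} hold for small $\eps$, with $\tau=e^{-\delta\omega_n}$ and $\kappa=e^{(\gamma+\delta)\omega_n}$. We obtain the uniqueness of the weights and an operator $B$ satisfying (\ref{back1}), (\ref{back2}) and
\[
\eta_n\le\|B-A\|\le C\eps\, e^{(\gamma+\delta)\omega_n}\le\tau .
\]
Proposition~\ref{p:est} applies to this $B$. Part b), and (\ref{T2}) in degree $n-1$, give
\[
c\,\eps\, e^{-(G(0)+\delta)\omega_n}\le\|s_n\|\le\|f_n\|\le C\|x_n\|\le C\|s_{n-1}\|\le C\eps\, e^{-(G(0)-\delta)\omega_{n-1}} .
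\]
Since $\delta$ is arbitrarily small, (\ref{main}) follows.

We record a consequence for later use. Write $r_j=r_j(A,u)$. No nonzero polynomial in $A$ annihilates the regular vector $u$. Hence $Mr_j\ne u$, and $r_j(B,y)$ is continuous at $(A,u)$ for each $j$. Together with the geometric decay in Proposition~\ref{p:lin} a), this shows that
\begin{equation}\label{limit}
\max_{j\le n}\big(\|s_j/\eps-r_j\|+\|Ax_{j+1}/\eps-Mr_j\|\big)\to0\qquad(\eps\to0).
\end{equation}

\smallskip
(ii) We keep $B$ and assume also that $\delta<\gamma$. Let $T$ be the polynomial of degree $n-1$ from Proposition~\ref{p:est} c), and put
\[
\pi(z)=\frac{z\,T(z)}{\zeta\,T(\zeta)},\qquad\psi(z)=\frac{1-\pi(z)}{1+\beta z}.
\]
Then $\|\pi(B)\|\le\eps^{(\gamma-\delta)t+o(1)}$, and $\psi$ is a polynomial of degree $n-1$ with $\psi(0)=1$. Expanding $\psi$ in the GMRES polynomials, we get $\psi(B)f_0=\sum_{j<n}b_js_j$ with $\sum b_j=1$. By (\ref{back1}) and (\ref{back2}),
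\[
\pi(B)f_0=f_0-\sum_{j<n}b_jf_{j+1}=B\Big(x_0-\sum_{j<n}b_jx_{j+1}\Big).
\]
If $A+E$ is any operator admitted in the definition of $\eta_n$, then $d_j-d_0=E(x_j-x_0)$ for $j\le n$. So $d_0-\sum b_jd_{j+1}=EB^{-1}\pi(B)f_0$, and therefore
\begin{equation}\label{low}
\Big\|d_0-\sum_{j<n}b_jd_{j+1}\Big\|\le\eta_n\,\eps^{1+(\gamma-\delta)t+o(1)} .
\end{equation}

We compute the left side to leading order. We have
\[
\psi(B)f_0/\eps=(I+\beta B)^{-1}(I-\pi(B))f_0/\eps\to w:=M^{-1}u .
\]
By (\ref{ell}) and (\ref{limit}), each $b_j$ tends to $\ell_j(w)$, where the $\ell_j$ are the functionals for $(A,u)$. Proposition~\ref{p:lin} b) and (\ref{dj}) give $|b_j|\,\|d_{j+1}\|\le C\theta^j\eps^2$. By dominated convergence,
\[
\eps^{-2}\Big(d_0-\sum_{j<n}b_jd_{j+1}\Big)\to Z(Q):=Q(A^{-1}Mw)-\sum_{j\ge0}\ell_j(w)\,Q(A^{-1}Mr_j).
\]
The map $Z$ is linear and bounded. Let $\mathcal Z$ be its kernel. If $Q\notin\mathcal Z$, then (\ref{low}) gives $\eta_n\ge\eps^{1-(\gamma-\delta)t+o(1)}$ for every small $\delta$, as required.

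It remains to show that $Z\ne0$. Suppose that $Z=0$. For an arbitrary bounded functional $\ell$, take $Q(x)=\ell_i(M^{-1}Ax)\,\ell(M^{-1}Ax)\,u$. This gives $\ell_i(w)\,\ell(w-r_i)=0$. Since $w\ne r_i$, we get $\ell_i(w)=0$ for every $i$. But then $Q(A^{-1}u)=0$ for all $Q$, which is absurd.

\smallskip
(iii) Choose $t$ and $\delta\in(0,G(0))$ such that
\[
(\gamma-\delta)t>1,\qquad1+(G(0)+\delta)t<q,\qquad0<\delta t<G(0)/(2\gamma).
\]
For small $\eps$ let $n=n(t,\eps)$, let $T$ be the polynomial of Proposition~\ref{p:est} c) for $B=A$, and put
\[
\pi=T/T(\zeta),\qquad F_\eps=(I-\pi(A))(I+\beta A\pi(A))^{-1}A .
\]
By (\ref{T2}), $\|\pi(A)\|=o(\eps)$, and so $\|F_\eps-A\|=o(\eps)$.

We first study the run with the data $f_0=F_\eps x_0$ and $f_j=Ax_j$ for $j\ge1$, where $x_0$ satisfies (\ref{start}). These are the data (\ref{model}) with
\[
h=(I+\beta A\pi(A))^{-1}Ax_0=\eps u+O(\eps^2).
\]
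By Proposition~\ref{p:est} a) in degree $n+1$, we have $\dim\cK_{n+2}(A,h)=n+2$. So Proposition~\ref{p:false} applies, and the run is eventually constant. By Proposition~\ref{p:est} b), for all $j\ge1$,
\begin{equation}\label{far}
\|Ax_j\|\ge\|r_{n+1}(A,h)\|\ge\eps^{1+(G(0)+\delta)t+o(1)},\quad\mbox{and hence}\quad\|x_j\|\ge\eps^q .
\end{equation}

Let $X=\{0\}\cup\{Mr_j:j\ge0\}$. This is a compact set that does not contain $u$. We claim that, uniformly in $x_0$,
\begin{equation}\label{claim}
\sup_{j\ge0}\ {\rm dist}(Ax_{j+1}/\eps,\,X)\to0\qquad(\eps\to0).
\end{equation}
It suffices to consider the steps $j\le n$ before the run becomes constant. Let $m=n(1/(2\gamma),\eps)<n$. Since $d_0=o(\eps^2)$, the proof of (i) applies to this run up to step $m$. Thus (\ref{limit}) covers $j\le m$, and $\|s_m\|\le\eps^{1+G(0)/(2\gamma)+o(1)}$.

For $m<j<n$, Proposition~\ref{p:false} shows that $s_j=p(A)h$, where $p$ is the sum of $-\alpha_{0,j}\pi$ and a polynomial of degree less than $n$. By (\ref{T1}),
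\[
|\alpha_{0,j}|\,\|\pi(A)\|\,\|h\|\le e^{\delta\omega_n}\|s_j\| .
\]
Since $\|s_j\|\le\|s_m\|$, equation (\ref{basic}) gives
\[
\|Ax_{j+1}\|=\|Ms_j+\alpha_{0,j}M\pi(A)h\|\le Ce^{\delta\omega_n}\|s_m\|=o(\eps).
\]
For $j=n$, (\ref{last}) and (\ref{T2}) give $\|Ax_{n+1}\|\le C\eps\|T(A)\|/|T(0)|=o(\eps)$. This proves (\ref{claim}).

We now realize these runs by a single map. Let $\varphi:H\to[0,1]$ be a smooth function with bounded first and second derivatives, equal to $1$ near $u$, whose closed support is bounded and disjoint from $X$. Choose $\eps_1$ small, put $\eps_{k+1}=\eps_k^{\,q+1}$, and define
\[
f(x)=Ax+\sum_{k\ge1}\varphi(Ax/\eps_k)\,(F_{\eps_k}-A)x .
\]
The $k$th term is supported where $\|x\|\asymp\eps_k$, so the supports are disjoint. This term and its first two derivatives are $o(\eps_k^2)$, $o(\eps_k)$ and $o(1)$, respectively. Hence $f$ is $C^2$, $f'(0)=A$, and $\sup\|f'-A\|\to0$ as $\eps_1\to0$.

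Let $k$ be large and let $x_0$ satisfy (\ref{start}) with $\eps=\eps_k$. Then $f(x_0)=F_\eps x_0$. By (\ref{claim}), the later iterates of the run studied above avoid the supports of the terms with index at most $k$. By (\ref{far}), they avoid all the others. So $f(x_j)=Ax_j\neq0$ for $j\ge1$, and this run is the Anderson acceleration for $f$.

If $\|M\|<1$, then $X$ lies in the ball of radius $\|M\|$ for every unit vector $u$. We may then take for $\varphi(v)$ a function of $\|v\|$, supported in $\|M\|<\|v\|<2$, and the map $f$ does not depend on $u$. For small $\eps_1$ we have $\sup\|I+\beta f'\|<1$.
\end{proof}

Theorem~\ref{t:main} separates the speed of the method from the length of time for which that speed is guaranteed. The speed is given by $G(0)$ and does not depend on $\beta$, as in the linear theory. The time is given by $G(-1/\beta)$. The wrong limit in (iii) also differs from the one in \cite{PE}. It occurs on open sets, although GMRES cannot stagnate for any Jacobian $f'(x)$. The maps in (iii) are specially constructed. For a generic $f$, part (ii) shows that the backward error grows at the full rate, but it does not describe the iterates after the equivalence is lost.

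\section{Anderson acceleration with well-chosen mixing parameters}
According to Theorem~\ref{t:main}, one should choose $\beta$ so that $-1/\beta\in\Sigma$. We first state what this means in two standard cases.

\begin{corollary}\label{c:cases}
a) Let $A$ be self-adjoint with spectrum $[-L,-\mu]$, where $0<\mu<L$. Then $q(\beta)=\infty$ for $1/L\le\beta\le1/\mu$. For all other $\beta\ne0$, the sharp order is
\[
q(\beta)=1+\log\frac{\sqrt L+\sqrt\mu}{\sqrt L-\sqrt\mu}\;\Big/\;{\rm arccosh}\,\frac{|L+\mu-2/\beta|}{L-\mu}.
\]
In particular, the order is infinite for the constant parameter $\beta^*=-\langle u,Au\rangle/\|Au\|^2$, which minimizes $\|u+\beta Au\|$.

b) Let $A$ be definite and of class II. Then $q(1)=\infty$. For $\beta\neq0,1$ we have $q(\beta)=2$, and this order is sharp unless $-1/\beta$ is an eigenvalue.
\end{corollary}
\begin{proof}
In a), we have $G(z)={\rm arccosh}(|2z+L+\mu|/(L-\mu))$ for real $z\notin[-L,-\mu]$, and $1/L\le\beta^*\le1/\mu$ by the spectral theorem. Part b) follows from Definition~\ref{d:class}. Sharpness is Theorem~\ref{t:main} (iii).
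\end{proof}

The number $\beta^*$ is the first optimized mixing parameter of \cite{PE}. It brings no essential gain on the linear problem, but in case a) it secures every order on the nonlinear one. By contrast, for $L/\mu=10^4$ the cautious choice $\beta=1/(2L)$ gives $q(\beta)<1.012$, although simple mixing converges locally with this parameter. In case b), a constant damping, however slight, reduces the guaranteed order to that of a single Newton step, with at most countably many exceptions.

The positive result has a version for matrices, with constants that do not depend on the dimension.

\begin{corollary}\label{c:matrix}
Let $H=\R^N$, let $f$ satisfy (\ref{N}), and let $A$ be symmetric with eigenvalues in $J=[-L,-\mu]$, where $0<\mu<L$. Let $G$ be the Green function of $\C\setminus J$, extended by zero to $J$, and let $\gamma=G(-1/\beta)$. Suppose that $n\ge1$ and that $y=f_0/\|f_0\|$ satisfies $\|p\|_J\le\Theta\|p(A)y\|$ for all real $p$ with $\deg p\le n$. There is a constant $C$, depending only on $\mu$, $L$, $\beta$ and $K$, such that $Cn^8\Theta^2e^{\gamma n}\|x_0\|\le1$ implies
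\[
\|x_{j+1}\|\le C\Big(\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}\Big)^j\|x_0\|\qquad(j\le n).
\]
\end{corollary}
\begin{proof}
The ellipse $\{G=1/n\}$ has distance at least $cn^{-2}$ from $J$. Let $\|B-A\|\le\tau=c'/(n^4\Theta)$, with $c'$ small. Integration over this ellipse gives
\[
\|p(B)-p(A)\|\le Cn^4\tau\|p\|_J\le\|p\|_J/(2\Theta).
\]
Hence $\|p\|_J\le2\Theta\|p(B)y\|$ and $\|p(B)\|\le2\|p\|_J$. The ellipse $\Gamma'=\{G=\gamma+1/n\}$ has distance at least $cn^{-2}$ from both $J$ and $\zeta$. So (\ref{cauchy}) and (\ref{BW}) give $\kappa_n(B,y)\le Cn^4\Theta e^{\gamma n}$. We apply Proposition~\ref{p:back} and bound $r_j(B,f_0)$ by means of the Chebyshev polynomial of $J$.
\end{proof}

By Markov's inequality, one may take $\Theta=2/\sqrt\nu$ if every subinterval of $J$ of length $(L-\mu)/(4n^2)$ carries at least the fraction $\nu$ of the spectral measure of $y$.

An infinite order of accuracy is weaker than convergence from a fixed starting point, and we do not prove convergence for every $\beta$ with $-1/\beta\in\Sigma$. It does hold in the following situation.

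\begin{theorem}\label{t:conv}
Let $f$ satisfy (\ref{N}) with $A$ definite. Suppose that $I+\beta A$ is bounded below and not surjective, and let $u$ be a unit vector outside its range. Then there are constants $c,C>0$ such that, whenever $0<\|x_0\|<c$ and $\|Ax_0/\|Ax_0\|-u\|<c$, the Anderson acceleration (\ref{AA}) converges to the solution. Moreover, (\ref{back1}) holds for all $j$ with one operator $B$, and $\|B-A\|\le C\|x_0\|$. If $A$ is of class I, then for these starting points
\[
\limsup_{n\to\infty}\|x_n\|^{1/n}\le e^{-G(0)}+o(1)\qquad\mbox{as }x_0\to0 .
\]
\end{theorem}
\begin{proof}
The range of $M$ is closed and does not contain $u$. So the map $(b,w)\mapsto bu+Mw$ is bounded below on $\R\times H$. This property persists under small changes of $u$ and $A$. Hence $\kappa_n(B,y)$ is bounded uniformly in $n$ for $(B,y)$ near $(A,u)$, and Proposition~\ref{p:back} applies for every $n$ with the same $\kappa$ and $\tau$.

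The resulting operators are uniformly bounded, and (\ref{back1}) determines their values on the vectors $s_j$. They therefore define one operator $B$ on the closed span of the $s_j$, and we put $B=A$ on its orthogonal complement. Then $\|x_{n+1}\|\le C_1\|r_n(B,f_0)\|\le C_1\theta^n\|f_0\|$. The last assertion follows from (\ref{T2}) at $z=0$ and the remark after Proposition~\ref{p:est}.
\end{proof}

By Proposition~\ref{p:est}, $e^{-G(0)}$ is the asymptotic convergence factor of GMRES for $A$ with a regular initial residual. An example for Theorem~\ref{t:conv} is the convection--diffusion operator $A=-I+c_1S+c_2S^*$ on the half-line, where $S$ is the right shift on $\ell^2$, $0\le c_2<c_1$ and $c_1+c_2<1$. Here $\Sigma$ is a filled ellipse. If $|1-1/\beta|<c_1+c_2$, the symbol of the Toeplitz operator $I+\beta A$ has winding number one, so this operator is injective and has closed range of codimension one. The theorem then applies to every direction $u$ outside a hyperplane.

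\end{document}
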